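\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{THE OPTIMAL DWELL TIME OF A WEIGHTED SWITCHING GRAPH: AN EXACT CRITERION FOR ONE-SIDED RINGS AND HARDNESS IN GENERAL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based dwell time estimates describe a discrete-time switched linear system by one eigenvector weight per edge and one spectral radius per node. We ask for the smallest dwell time that is valid for all non-defective systems, of any dimension, with given bounds on the edge weights and with eigenvalues in given pole regions. The regions have nested powers and include discs centred at the origin, intervals $[0,\rho]$ and damping sectors. For centred discs, the maximum cycle ratio is optimal. On a one-sided ring, we give a necessary and sufficient convex condition for all pole regions, whose size does not depend on the state dimension. For nonnegative eigenvalues on such a ring, the optimal minimum and average dwell times are found in closed form; the effective gain of the ring is quadratic, rather than linear, in a small total weight. For general digraphs, computing the optimal dwell time is NP-hard even for nonnegative eigenvalues.
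\end{abstract}

\section{Introduction}

Switching among stable linear subsystems preserves stability if it is slow enough, and dwell time conditions quantify how slow it has to be. When the subsystem matrices are known, a dwell time can be computed from linear matrix inequalities \cite{GC} or by discretization methods \cite{MP}. These computations grow with the state dimension and have to be repeated whenever the matrices change.

Graph-based methods need much less information. In \cite{KS,K}, the admissible switchings form a digraph, and the edge $(i,j)$ carries the weight $\ln\|P_j^{-1}P_i\|$, where $P_i$ is an eigenvector matrix of subsystem $i$. \.Ilhan and Karabacak \cite{IK} treat discrete-time systems. They prove stability when the dwell time exceeds a maximum cycle ratio formed from these weights and the spectral radii, and they improve the bimodal estimate by scaling the eigenvectors. In continuous time, Agarwal \cite{A} constrains the total time spent on each cycle, and Tripathi and Agarwal \cite{TA} obtain sharper bounds for two planar subsystems from their full eigenstructure. All of these are sufficient conditions.

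It is natural to ask what the weighted graph actually determines. In particular, one often knows more about the eigenvalues than their moduli. For instance, sampled diffusion and RC network models have positive eigenvalues. Such subsystems cannot turn the state without shortening it, whereas the cycle ratio allows the state to arrive at every switching in the worst direction at no cost.

In this paper, we attach a pole region to every node and study the least dwell time that is valid for \emph{all} non-defective systems, of any dimension, compatible with the graph. No criterion that uses only these data can give a smaller value, although an individual system may of course have one. The main results are as follows.
\begin{itemize}
\item On a one-sided ring with $M$ nodes, the optimal dwell time is characterized by a convex condition in $3M$ scalars (Theorem~\ref{th:ring}).
\item For nonnegative eigenvalues on such a ring, the total weight $W$ in the cycle ratio is replaced by an explicit function $\Phi_M(W)<W$, which behaves like $\frac{M^2-1}{6M}W^2$ as $W\to0$. This gives the exact minimum and average dwell times (Theorems~\ref{th:real} and~\ref{th:ave}).
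\item On general digraphs the problem is NP-hard, already for nonnegative eigenvalues (Theorem~\ref{th:hard}).
\end{itemize}
We also derive exact criteria for two subsystems, and for arbitrarily many subsystems with a common pole region and a common bound on the pairwise condition numbers.

The convex hull used in our necessity proof is a projection of the Davis--Wielandt shell \cite{D}. Separation of shells is known to be exact for two matrices in arbitrary unitary position \cite{LPS}, and related graphical tests exist for feedback loops and cactus networks \cite{ZYRQ,YCQ}. Here each subsystem has its own unknown inner product, and these inner products are tied together only by the edge weights. Other borrowed ideas are credited where they are used.

The problem and two lemmas are set out in Section~\ref{sec:setup}. Sections~\ref{sec:min} and~\ref{sec:ave} deal with the minimum and the average dwell time. Examples follow in Section~\ref{sec:ex}, and open problems in Section~\ref{sec:conc}.

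\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\cond(P)=\|P\|\|P^{-1}\|$. The semidefinite order is written $\preceq$. $D(c,r)$ is the closed disc with centre $c$ and radius $r$, and $\Lambda^t=\{\lambda^t:\lambda\in\Lambda\}$. $\mathbb N$ is the set of positive integers.

\section{Switching Graphs with Pole Regions}
\label{sec:setup}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops, and consider
\begin{equation}
x(t+1)=A_{\sigma(t)}x(t),\qquad A_i\in\mathbb R^{N\times N},\quad i\in\mathcal V,
\end{equation}
where $\sigma$ switches only along edges. The set $\mathcal S_{\min}[\tau]$, $\tau\in\mathbb N$, consists of the signals that stay at least $\tau$ steps at each visited node. The set $\mathcal S_{\rm ave}[\tau,N_0]$, with $\tau\ge1$ real, consists of those whose number $N_\sigma(t)$ of switchings before time $t$ is at most $N_0+t/\tau$. The system is \emph{asymptotically stable} on a set of signals if all solutions tend to zero and satisfy $\|x(t)\|\le\gamma\|x(0)\|$ with a common $\gamma$. All our subsystems are Schur stable. Hence, for the minimum dwell time, it is enough to estimate the solutions at the switching instants.

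\subsection{Realizations of a switching graph}

A \emph{pole region} is a compact subset $\Lambda$ of the open unit disc such that
\begin{enumerate}
\item[(i)] $\Lambda$ is symmetric about the real axis and contains $\rho:=\max_{\lambda\in\Lambda}|\lambda|>0$;
\item[(ii)] $\Lambda^{t+1}\subseteq\Lambda^t$ for all $t\in\mathbb N$.
\end{enumerate}
Examples are $D(0,\rho)$, $[0,\rho]$, and the damping sector $\{0\}\cup\{e^{-u+\mathrm iv}:u\ge-\ln\rho,\ |v|\le\beta u\}$. By (ii) and compactness, $0\in\Lambda^t$ for all $t$.

Give each edge a real weight $\omega^+_{ij}$ and each node a pole region $\Lambda_i$ with maximal modulus $\rho_i$. Put $\omega^-_{ij}=-\ln\rho_i$. A \emph{realization} of these data is a family of real matrices $A_i=P_iJ_iP_i^{-1}$ of any common size, where $J_i$ is diagonal with entries in $\Lambda_i$ and
\begin{equation}
\label{eq:weights}
\ln\|P_j^{-1}P_i\|\le\omega^+_{ij},\qquad (i,j)\in\mathcal E.
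\end{equation}
The eigenvectors may be complex and arbitrarily scaled. We call $\tau\in\mathbb N$ \emph{safe} if every realization is asymptotically stable on $\mathcal S_{\min}[\tau]$. The least safe value is the \emph{optimal dwell time} of the graph.

Let $Q_i=(P_iP_i^*)^{-1}$ and $\langle x,y\rangle_i=x^*Q_iy$, and write $\|\cdot\|_i$ for the associated vector and operator norms. Then $A_i$ is normal for $\langle\cdot,\cdot\rangle_i$, and (\ref{eq:weights}) reads
\begin{equation}
\label{eq:Q}
Q_j\preceq e^{2\omega^+_{ij}}Q_i .
\end{equation}
Conversely, suppose that matrices $Q_i\succ0$ satisfy (\ref{eq:Q}), and that each $A_i$ is real, normal for $Q_i$ and has its spectrum in $\Lambda_i$. Taking $Q_i$-orthonormal eigenvectors as the columns of $P_i$ gives a realization.

\subsection{Optimality of the cycle ratio for discs}

The maximum cycle ratio is $\nu(\mathcal G)=\max_C\omega^+(C)/\omega^-(C)$, where the weights are summed along the cycle $C$. It cannot be improved if only the spectral radii are known.

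\begin{proposition}
\label{pr:disc}
Let $\mathcal G$ be strongly connected with at least two nodes, and let $\omega^+_{ij}=\ln\|P_j^{-1}P_i\|$ for some invertible matrices $P_i$. If $\Lambda_i=D(0,\rho_i)$ for all $i$, then $\tau$ is safe if and only if $\tau>\nu(\mathcal G)$.
\end{proposition}

\begin{proof}
Sufficiency is \cite[Theorem 1]{IK}: a stay at $i$ followed by a switching to $j$ multiplies the current norm by at most $\exp(\omega^+_{ij}-\tau\omega^-_{ij})$, and the exponents have a negative sum on every cycle.

For necessity, let $d(m,i)$ be the least $\omega^+$-weight of a walk from $m$ to $i$. Submultiplicativity gives $d(i,i)=0$, and $d(i,j)=\omega^+_{ij}$ on edges. The matrices $Q_i=\diag(e^{2d(m,i)})_{m\in\mathcal V}$ satisfy (\ref{eq:Q}). Take a cycle with $\omega^+(C)\ge\tau\omega^-(C)$. For each of its edges $(i,j)$, let $A_j$ be $\rho_j$ times the $Q_j$-orthogonal rotation through $\pi/(2\tau)$ from the basis vector $e_i$ towards $e_j$. Let the other matrices be zero. Then $A_j^\tau e_i=\rho_j^\tau e^{\omega^+_{ij}}e_j$, so periodic switching along $C$ gives a solution that does not tend to zero.
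\end{proof}

\subsection{A circle condition}

Let $M\ge2$, and read the indices $k,m$ modulo $M$. Fix an $M$-periodic sequence $q=(q_j)$ of positive numbers. Given $a_k>0$ and $0\le c_k\le r_k$, define $M$ quadratic forms on $\mathbb R^M$ by
\begin{equation}
\label{eq:F}
F_m(\xi)=\sum_{k=1}^M q_{k-m}\,a_k\big[(\xi_{k+1}-c_k\xi_k)^2-r_k^2\xi_k^2\big].
\end{equation}
We say that the \emph{circle condition} holds for $q$ and $\tau$ if the parameters can be chosen so that $\Lambda_k^\tau\subseteq D(c_k,r_k)$ for all $k$ and every $F_m$ is positive definite.

This is a convex condition. Indeed, with $b_k=a_kc_k$ and $g_k=a_k(r_k^2-c_k^2)$,
\begin{equation}
\label{eq:Flin}
F_m(\xi)=\sum_k q_{k-m}\big(a_k\xi_{k+1}^2-2b_k\xi_k\xi_{k+1}-g_k\xi_k^2\big),
\end{equation}
and $(a_k,b_k,g_k)$ lies in the convex cone
\[
\mathcal K_k=\{(a,b,g):\ a,b\ge0,\ \ a|\lambda|^2-2b\re\lambda\le g\ \text{ for all }\lambda\in\Lambda_k^\tau\}.
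\]
Conversely, $g\ge0$ on $\mathcal K_k$ because $0\in\Lambda_k^\tau$. Positive definiteness of (\ref{eq:Flin}) then forces $a_k>0$, so the discs can be recovered from the triples. If all regions coincide, averaging the triples over cyclic shifts shows that one may take $a_k=1$ and a single disc.

\begin{lemma}
\label{le:suff}
Suppose that the forms (\ref{eq:F}) are positive definite, and that $Q_k=\sum_m q_{k-m}E_m\succ0$ with $E_m\succeq0$. There is a constant $\gamma$ such that, for all $x$ and all matrices $B_1,B_2,\dots$ with $\|B_n-c_nI\|_n\le r_n$,
\[
\sum_{n\ge1}\|B_n\cdots B_1x\|^2\le\gamma\|x\|^2 .
\]
Here $c_n$, $r_n$ and $\|\cdot\|_n$ are extended periodically, but $B_n$ need not be periodic.
\end{lemma}

\begin{proof}
Let $x_1=x$ and $x_{n+1}=B_nx_n$. The hypothesis gives
\begin{equation}
\label{eq:step}
a_n\|x_{n+1}\|_n^2-2b_n\re\langle x_n,x_{n+1}\rangle_n-g_n\|x_n\|_n^2\le0 .
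\end{equation}
Fix $p\in\mathbb N$ and define nonnegative vectors $\xi^m\in\mathbb R^M$ by
\[
(\xi^m_k)^2=\sum_{1\le n\le p+1,\ n\equiv k}x_n^*E_mx_n .
\]
Now consider sums over $1\le n\le p$ with $n\equiv k$. The sum of $x_n^*E_mx_n$ is at most $(\xi_k^m)^2$. By the Cauchy--Schwarz inequality, that of $\re x_n^*E_mx_{n+1}$ is at most $\xi^m_k\xi^m_{k+1}$. That of $x_{n+1}^*E_mx_{n+1}$ equals $(\xi^m_{k+1})^2$, except that the term $x^*E_mx$ is missing when $k=M$. Since $b_k,g_k\ge0$, adding (\ref{eq:step}) over $1\le n\le p$ yields
\[
\sum_mF_m(\xi^m)\le a_M\|x\|_M^2 .
\]
The left side is at least a fixed positive multiple of $\sum_{n\le p+1}x_n^*(\sum_mE_m)x_n$, and $\sum_mE_m\succ0$. Let $p\to\infty$.
\end{proof}

By cyclic relabelling, the lemma also applies to products that start at any other node. For the converse we use a rank-one replacement that is familiar from exact semidefinite relaxations with nonpositive off-diagonal entries \cite{KK}.

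\begin{lemma}
\label{le:nec}
Suppose that the circle condition fails for $q$ and $\tau$. Let $N=\max(M,6)$ and $Q_k=\diag(q_{k-m})_{m=1}^N$. There are real matrices $A_k$, normal for $Q_k$ and with spectrum in $\Lambda_k$, such that $A_M^\tau\cdots A_1^\tau$ has a real eigenvalue that is at least $1$.
\end{lemma}

\begin{proof}
As the triples range over the cones $\mathcal K_k$, the tuples $(F_1,\dots,F_M)$ form a convex cone that misses the open cone of positive definite tuples. By separation, there are real matrices $Z_m\succeq0$, not all zero, with $\sum_m\operatorname{tr}(Z_mF_m)\le0$ on the first cone. Define $x_k\in\mathbb R^N$ by $x_k(m)=Z_m(k,k)^{1/2}$ for $m\le M$, and $x_k(m)=0$ otherwise. Then $Z_m(k,k+1)\le x_k(m)x_{k+1}(m)$. Taking all triples but one to be zero, we obtain
\begin{equation}
\label{eq:dual}
a\|x_{k+1}\|_k^2-2b\langle x_k,x_{k+1}\rangle_k\le g\|x_k\|_k^2,\qquad(a,b,g)\in\mathcal K_k .
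\end{equation}
The triple $(1,0,\rho_k^{2\tau})$ shows that $x_k=0$ implies $x_{k+1}=0$. Hence no $x_k$ vanishes.

Fix $k$ and put
\[
z=\frac{\langle x_k,x_{k+1}\rangle_k}{\|x_k\|_k^2},\qquad
h=\frac{\|x_{k+1}\|_k^2}{\|x_k\|_k^2},\qquad
K=\operatorname{conv}\{(\re\lambda,|\lambda|^2):\lambda\in\Lambda_k^\tau\}.
\]
The compact set $K$ contains a point $(z',h')$ with $z'\le z$ and $h'\ge h$. Otherwise, strict separation from this quadrant would give $a,b\ge0$ with $\max_{K}(ah'-2bz')<ah-2bz$, contrary to (\ref{eq:dual}).

Let $\chi=z/\sqrt h\in[0,1]$. The function $(u,v)\mapsto u-\chi\sqrt v$ is nonpositive at $(z',h')$ and nonnegative at $(\rho_k^\tau,\rho_k^{2\tau})\in K$. Since $\rho_k^{2\tau}\ge h'$, the segment between these points contains a point $(z'',h'')$ with $z''=\chi\sqrt{h''}$ and $h''\ge h$.

By Carath\'eodory's theorem, $(z'',h'')=\sum_{l=1}^3p_l(\re\lambda_l^\tau,|\lambda_l|^{2\tau})$ with $\lambda_l\in\Lambda_k$ and probabilities $p_l$. Let $T$ be the direct sum of the three real $2\times2$ matrices representing multiplication by $\lambda_l$, padded with zeros to size $N$. It is normal with spectrum in $\Lambda_k$. Put
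\[
u=\|x_k\|_k(\sqrt{p_1},0,\sqrt{p_2},0,\sqrt{p_3},0,\dots,0)^{\mathsf T},\qquad y=\sqrt{h''/h}\;x_{k+1}.
\]
The Euclidean Gram matrix of $(u,T^\tau u)$ equals the $Q_k$-Gram matrix of $(x_k,y)$. Hence some real isometry $V$ from Euclidean $\mathbb R^N$ onto $(\mathbb R^N,\|\cdot\|_k)$ maps the first pair to the second. With $A_k=VTV^{-1}$ we have $A_k^\tau x_k=\sqrt{h''/h}\;x_{k+1}$, where the factor is at least $1$. Doing this for every $k$ proves the lemma.
\end{proof}

\section{Optimal Minimum Dwell Time}
\label{sec:min}

We begin with the one-sided ring $C$, whose edges are $(k,k+1)$ modulo $M$. Its total weight $W=\omega^+(C)$ is nonnegative if a realization exists, and every $\tau$ is safe if $W=0$ because the cycle ratio is then zero. We therefore assume $W>0$, and let $q$ be the $M$-periodic sequence with
\begin{equation}
\label{eq:q}
q_j=e^{2Wj/M},\qquad j=1,\dots,M.
\end{equation}

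\begin{theorem}
\label{th:ring}
Consider a one-sided ring with $M\ge2$ nodes, total weight $W>0$ and pole regions $\Lambda_1,\dots,\Lambda_M$. Then $\tau$ is safe if and only if the circle condition holds for (\ref{eq:q}) and $\tau$. If it fails, some realization of dimension $\max(M,6)$ has a solution that does not tend to zero under the signal that stays exactly $\tau$ steps at each node.
\end{theorem}

\begin{proof}
Multiplying the matrices $P_k$ by positive scalars redistributes the weights around the ring arbitrarily, subject to their sum. So we may assume that every weight equals $w=W/M$.

We have $q_{j+1}\le e^{2w}q_j$ for all $j$. Hence the matrices $Q_k$ of Lemma~\ref{le:nec} satisfy (\ref{eq:Q}), which proves necessity and the last statement.

Conversely, take any realization and set
\[
E_m=\frac{Q_m-e^{-2w}Q_{m+1}}{e^{2W}-1}.
\]
By (\ref{eq:Q}), $E_m\succeq0$. A telescoping sum gives
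\begin{equation}
\label{eq:dec}
\sum_mq_{k-m}E_m=\frac{1}{e^{2W}-1}\sum_{j=1}^M\big(e^{2wj}Q_{k-j}-e^{2w(j-1)}Q_{k-j+1}\big)=Q_k .
\end{equation}
For $t\ge\tau$, the matrix $A_k^t$ is normal for $Q_k$ and has its spectrum in $\Lambda_k^t\subseteq\Lambda_k^\tau\subseteq D(c_k,r_k)$. Thus $\|A_k^t-c_kI\|_k\le r_k$, and Lemma~\ref{le:suff} gives asymptotic stability.
\end{proof}

\begin{remark}
Identity (\ref{eq:dec}) expresses the fact that, on a ring, the scalar inequalities (\ref{eq:Q}) define a simplicial cone. The special role of such cones for matrix inequalities is known from \cite{FNT}.
\end{remark}

\begin{remark}
The sufficiency proof uses only the bounds $\|J_k^t-c_kI\|\le r_k$ for $t\ge\tau$. In this form it also applies to the $\epsilon$-scaled Jordan matrices used for defective subsystems in \cite{IK}.
\end{remark}

\subsection{Nonnegative eigenvalues}

The function $\tan(\theta/2)\tan(M\theta/2)$ increases from $0$ to $1$ on $(0,\pi/(M+1))$. We can therefore define $\theta$ in this interval, and $\Phi_M$, by
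\begin{equation}
\label{eq:Phi}
\tan\frac\theta2\,\tan\frac{M\theta}2=\tanh\frac W2,\qquad \Phi_M(W)=W+M\ln\cos\theta .
\end{equation}

\begin{theorem}
\label{th:real}
On the ring of Theorem~\ref{th:ring}, let $\Lambda_k=[0,\rho_k]$ for all $k$. Then $\tau$ is safe if and only if
\begin{equation}
\label{eq:real}
\tau>\frac{\Phi_M(W)}{\omega^-(C)} .
\end{equation}
\end{theorem}

\begin{proof}
Again let all weights equal $w=W/M$. The substitution $y_j=\sqrt{q_j}\,\xi_{j+1}$ gives $\sum_{j=1}^Mq_j\xi_{j+1}^2=\|y\|^2$ and
\[
\sum_{j=1}^Mq_j\xi_j\xi_{j+1}=e^w\big(y_1y_2+\dots+y_{M-1}y_M+e^{-W}y_My_1\big).
\]
The equation for $\theta$ is equivalent to $\cos\frac{(M+1)\theta}2=e^{-W}\cos\frac{(M-1)\theta}2$. Hence the positive vector $y_j=\cos\big((j-\frac{M+1}2)\theta\big)$ is an eigenvector, with eigenvalue $\cos\theta$, of the symmetric matrix of the form in parentheses. This matrix has nonnegative entries, so $\cos\theta$ is its largest eigenvalue. With $\beta=e^{\Phi_M(W)/M}$ we obtain
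\begin{equation}
\label{eq:perron}
\sum_jq_j\xi_j\xi_{j+1}\le\beta\sum_jq_j\xi_{j+1}^2 ,
\end{equation}
and equality holds for some positive vector $\xi^\circ$.

Let $0<s<1/\beta$. By (\ref{eq:perron}), the forms (\ref{eq:F}) with $a_k=1$ and $c_k=r_k=s/2$ are positive definite. Apply (\ref{eq:dec}) and Lemma~\ref{le:suff} to matrices of the form $s(A_k/\rho_k)^l$, whose spectra lie in $[0,s]$. For every signal on the ring, this gives
\begin{equation}
\label{eq:growth}
\|x(t)\|\le\gamma_s\,s^{-N_\sigma(t)}\prod_{u<t}\rho_{\sigma(u)}\,\|x(0)\|
\end{equation}
with $\gamma_s$ independent of the signal. On $\mathcal S_{\min}[\tau]$, each full tour multiplies the right side by at most $s^{-M}e^{-\tau\omega^-(C)}$. Under (\ref{eq:real}), this factor is below $1$ when $s$ is close to $1/\beta$.

Conversely, let $Q_k=\diag(q_{k-m})_{m=1}^M$ and $x_k=(\xi^\circ_{k-m})_{m=1}^M$. Let $A_k$ be $\rho_k$ times the $Q_k$-orthogonal projection onto the line through $x_{k+1}$. This is a realization, and equality in (\ref{eq:perron}) gives
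\begin{equation}
\label{eq:extremal}
A_k^lx_k=\beta\rho_k^lx_{k+1},\qquad l\in\mathbb N .
\end{equation}
So $A_M^\tau\cdots A_1^\tau$ has the eigenvalue $\exp(\Phi_M(W)-\tau\omega^-(C))$, which is at least $1$ if (\ref{eq:real}) fails.
\end{proof}

\begin{remark}
Clearly $\Phi_M(W)<W$, so the threshold in (\ref{eq:real}) is always below the cycle ratio. For fixed $M$, expanding (\ref{eq:Phi}) gives $W=\frac M2\theta^2+\frac{M(M^2+1)}{24}\theta^4+O(\theta^6)$. Since $\ln\cos\theta=-\frac12\theta^2-\frac1{12}\theta^4+O(\theta^6)$,
\[
\Phi_M(W)=\frac{M^2-1}{6M}\,W^2+O(W^3).
\]
Thus the ratio of the two thresholds is unbounded as $W\to0$. The number $\cos\theta$ is the numerical radius of a weighted cyclic shift. As $W\to\infty$, it tends to the constant $\cos\frac\pi{M+1}$ of \cite{HH}.
\end{remark}

\subsection{Bimodal case}

Let $M=2$ and $\kappa=e^W>1$. Up to scalar multiples of the $P_k$, the constraints say that $\cond(P_2^{-1}P_1)\le\kappa$. Put $p_k=r_k^2-c_k^2\ge0$. The two forms (\ref{eq:F}) are positive multiples of
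\[
\begin{pmatrix}s-p_1&-c_1-sc_2\\-c_1-sc_2&1-sp_2\end{pmatrix},\qquad s=\kappa^{\pm1}a_2/a_1 .
\]
The determinant is positive exactly when $1+p_1p_2-2c_1c_2>r_1^2/s+r_2^2s$. The larger of the two right sides is smallest for $a_2/a_1=r_1/r_2$, and then it equals $(\kappa+\kappa^{-1})r_1r_2$. When the determinant is positive, the diagonal entries have the same sign, and this sign is positive exactly when $p_1p_2<1$.

For a common pole region, a single disc suffices. The conditions become $r^2-c^2<1$ and $(1+r^2-c^2)/r>\kappa^{1/2}+\kappa^{-1/2}$, and they imply $c+r<1$. The discs with $c\ge0$, $r>0$ and $c+r<1$ are the sets $|\lambda-\alpha|\le R|1-\alpha\lambda|$ with $0\le\alpha<1$ and $0<R<1$. The two descriptions are related by
\begin{equation}
\label{eq:mob}
(1-\alpha^2R^2)\big[(y-cx)^2-r^2x^2\big]=(y-\alpha x)^2-R^2(x-\alpha y)^2 ,
\end{equation}
and comparing coefficients gives
\begin{equation}
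\label{eq:R}
(1+r^2-c^2)/r=R+R^{-1}.
\end{equation}
Accordingly, define the pseudohyperbolic radius
\[
R(\Lambda^\tau)=\min_{0\le\alpha<1}\ \max_{\lambda\in\Lambda^\tau}\left|\frac{\lambda-\alpha}{1-\alpha\lambda}\right| .
\]
The minimum exists because the maximum is at least $\alpha$, and equals $\rho^\tau<1$ at $\alpha=0$. Theorem~\ref{th:ring} now takes the following form.

\begin{corollary}
\label{co:bi}
For the ring with two nodes and $W=\ln\kappa>0$, the value $\tau$ is safe if and only if there are discs $D(c_k,r_k)\supseteq\Lambda_k^\tau$ with $c_k\ge0$ such that
\[
p_1p_2<1\qquad\text{and}\qquad1+p_1p_2-2c_1c_2>(\kappa+\kappa^{-1})r_1r_2 .
\]
If $\Lambda_1=\Lambda_2=\Lambda$, this is equivalent to $\kappa R(\Lambda^\tau)^2<1$.
\end{corollary}

Centred discs give the condition $\kappa(\rho_1\rho_2)^\tau<1$ of \cite{IK}. The scaling used there to reduce $\kappa$ can be combined with the corollary.

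\subsection{Fully connected case}

The next result gives the best bound for unrestricted switching that does not depend on the number of subsystems.

\begin{theorem}
\label{th:full}
Let $\Lambda$ be a pole region, $\kappa>1$ and $\tau\in\mathbb N$. Consider all finite families of real matrices $A_i=P_iJ_iP_i^{-1}$, of any dimension, where $J_i$ is diagonal with entries in $\Lambda$ and $\cond(P_j^{-1}P_i)\le\kappa$ for all $i,j$. All these families are asymptotically stable on $\mathcal S_{\min}[\tau]$ for the fully connected graph if and only if $\kappa R(\Lambda^\tau)\le1$.
\end{theorem}

\begin{proof}
Suppose that $\kappa R(\Lambda^\tau)\le1$, and let $\alpha$ attain the minimum. For $B=A_i^t$ with $t\ge\tau$, the matrix $T=(B-\alpha I)(I-\alpha B)^{-1}$ has $\|T\|_i\le1/\kappa$. Hence $\|T\|_j\le1$ for every $j$. The identity
\[
\|(I-\alpha B)x\|_j^2-\|(B-\alpha I)x\|_j^2=(1-\alpha^2)\big(\|x\|_j^2-\|Bx\|_j^2\big)
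\]
gives $\|B\|_j\le1$. Also $\|B\|_i\le\rho<1$, so $\sum_j\|x\|_j^2$ contracts by a fixed factor during each stay.

Conversely, suppose that all the families are stable. For each $M$, take the periodic sequence with $q_j=\kappa^{-2j/M}$ for $j=1,\dots,M$. For $k\not\equiv l$, the quotient $q_{l-m}/q_{k-m}$ takes two values, whose ratio is $\kappa^2$. So the family in Lemma~\ref{le:nec} would have pairwise condition numbers $\kappa$, and the circle condition must hold. We may use a single disc $D(c_M,r_M)$. Testing (\ref{eq:F}) on a constant vector and using $c_M\le r_M$ gives $c_M+r_M<1$. Along a subsequence, the discs converge to $D(c,r)\supseteq\Lambda^\tau$ with $r>0$ and $c+r\le1$.

For fixed $j\in\mathbb Z$, as $M\to\infty$, $q_j$ tends to $\bar q_j=1$ if $j\ge1$ and to $\bar q_j=\kappa^{-2}$ if $j\le0$. Thus, for $0<r'<r$,
\[
\sum_{j\in\mathbb Z}\bar q_j\big[(\xi_{j+1}-c\xi_j)^2-r'^2\xi_j^2\big]\ge0
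\]
for all finitely supported $\xi$, and hence for all square summable $\xi$. Let $\alpha,R'$ be the parameters of $D(c,r')$ in (\ref{eq:mob}), and take $\xi_j=\alpha^{|j-1|}$, with $0^0=1$. The sequence $\xi_{j+1}-\alpha\xi_j$ vanishes for $j\ge1$, and $\xi_j-\alpha\xi_{j+1}$ vanishes for $j\le0$. Both have squared norm $1-\alpha^2$. By (\ref{eq:mob}), the inequality becomes $R'\le1/\kappa$. Letting $r'\uparrow r$ in (\ref{eq:R}) gives $(1+r^2-c^2)/r\ge\kappa+\kappa^{-1}>2$. This excludes $c+r=1$ and shows that $R(\Lambda^\tau)\le1/\kappa$.
\end{proof}

\subsection{General switching graphs}

The maximum cycle ratio can be found efficiently on every digraph, so one might hope for a similar extension of Theorem~\ref{th:real}. This is impossible unless $\mathrm P=\mathrm{NP}$. Stability of a given family of matrices is known to be hard to decide \cite{TB}. The following statement is of a different kind, since its input contains no matrices.

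\begin{theorem}
\label{th:hard}
Given a strongly connected digraph, rational numbers $e^{2\omega^+_{ij}}$ and pole regions $[0,\rho_i]$ with rational $\rho_i$, it is coNP-hard to decide whether $\tau=1$ is safe. In particular, computing the optimal dwell time is NP-hard.
\end{theorem}

\begin{proof}
Take an undirected graph whose vertices are partitioned into nonempty classes $V_1,\dots,V_L$, $L\ge2$. A \emph{transversal} contains one vertex from each class. Deciding whether some transversal is a clique is NP-hard: the clique problem \cite{Karp} reduces to it by taking $L$ copies of the vertex set. Put
\[
\eta=\frac1{32L^2},\quad \varepsilon=\frac\eta{4L},\quad h=\frac{1}{10^4L^5},\quad S=\frac{L-1}2-\varepsilon,\quad \frac1\rho=1+\frac{h^2S}{2L}.
\]
Then $L^2h<\varepsilon/50$ and
\begin{equation}
\label{eq:rho}
1+h^2S\le\rho^{-2L}\le e^{h^2S}\le1+h^2(S+L^2h).
\end{equation}
For distinct vertices in the same class, let $d_{ij}=4\eta$. For vertices in different classes, let $d_{ij}=1$ if they are adjacent and $d_{ij}=1-\eta$ otherwise.

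The vertices are the \emph{main} nodes of the switching graph, with pole region $[0,\rho]$. For $i\in V_k$ and $j\in V_{k+1}$, cyclically, there is an edge $(i,j)$ with $e^{2\omega^+}=1+hd_{ij}$. For every ordered pair of distinct main nodes $i,j$ there is also an \emph{auxiliary} node with pole region $[0,\frac12]$. It has an edge from $i$ with $e^{2\omega^+}=1$ and an edge to $j$ with $e^{2\omega^+}=1+hd_{ij}$. The graph is strongly connected and is built in polynomial time. By (\ref{eq:Q}), every realization satisfies
\begin{equation}
\label{eq:pair}
Q_j\preceq(1+hd_{ij})Q_i\qquad\text{for all distinct main nodes }i,j.
\end{equation}
Conversely, matrices satisfying (\ref{eq:pair}) extend to the auxiliary nodes by copying the matrix of the predecessor. We show that $\tau=1$ is safe exactly when no transversal is a clique.

\emph{Suppose that some transversal is a clique.} Let $e\in\mathbb R^L$ be a unit vector. Let $v_1,\dots,v_L\in e^\perp$ form a regular simplex with centre $0$ and side $\ell=1-h$, so that
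\[
\|v_k\|^2=\ell^2\,\frac{L-1}{2L},\qquad v_k^{\mathsf T}v_l=-\frac{\ell^2}{2L}\quad(k\ne l).
\]
For $i\in V_k$, put $v(i)=v_k$ if $i$ is in the clique and $v(i)=(1-4\eta)v_k$ otherwise. Then $\|v(i)-v(j)\|\le\ell d_{ij}$. The only case that needs a computation is
\[
\|v_k-(1-4\eta)v_l\|^2\le\ell^2(1-4\eta+8\eta^2)\le\ell^2(1-\eta)^2\qquad(k\neq l).
\]
Let $Q_i=I+h\big(e\,v(i)^{\mathsf T}+v(i)e^{\mathsf T}\big)$. Since $Q_i\succeq\ell I$ and $\|Q_i-Q_j\|\le h\ell d_{ij}$, condition (\ref{eq:pair}) holds.

Label the clique vertex in $V_k$ by $k$. Put $u_k=-(v_1+\dots+v_k)$ and $x_k=e+hu_k$, so that $x_0=x_L=e$. Let $A_k$ be $\rho$ times the $Q_k$-orthogonal projection onto the line through $x_k$, and let all other subsystem matrices be zero. Direct computation gives
\begin{gather*}
\langle x_k,x_{k-1}-x_k\rangle_k=h^2u_{k-1}^{\mathsf T}v_k=h^2\ell^2\,\frac{k-1}{2L},\\
\|x_k\|_k^2=1+h^2\big(\|u_{k-1}\|^2-\|v_k\|^2\big)\le1+h .
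\end{gather*}
Thus $A_kx_{k-1}=\rho\beta_kx_k$ with $\beta_k\ge1+h^2(1-3h)\frac{k-1}{2L}$. By (\ref{eq:rho}),
\[
\prod_k\beta_k^2\ge1+h^2(1-3h)\frac{L-1}2\ge1+h^2(S+\varepsilon-L^2h)>\rho^{-2L}.
\]
So $A_L\cdots A_1$ has an eigenvalue larger than $1$, and $\tau=1$ is not safe.

\emph{Suppose that no transversal is a clique.} Take any realization. Fix a reference transversal, and choose (possibly complex) coordinates in which the mean of its matrices $Q_i$ is $I$. Write $Q_i=I+H_i$ at the main nodes. From (\ref{eq:pair}),
\[
(1+h)^{-1}I\preceq Q_i\preceq(1+h)I,\qquad\|H_i\|\le h,\qquad\|H_i-H_j\|\le h(1+h)d_{ij}.
\]
Any $L$ consecutive main nodes of a walk form a transversal. Label them $1,\dots,L$ in the order of their visits. Comparison with the reference transversal shows that $\bar H=\frac1L\sum_kH_k$ has norm at most $4\eta h(1+h)$. At least one pair is nonadjacent, and for it $d_{kl}^2\le1-\eta$. Therefore
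\begin{align}
\sum_kH_k^2&=\frac1L\sum_{k<l}(H_k-H_l)^2+L\bar H^2\nonumber\\
&\preceq h^2(1+h)^2\Big(\frac{L-1}2-\frac\eta L+16L\eta^2\Big)I
\preceq h^2(S-\varepsilon+L^2h)I. \label{eq:var}
\end{align}

A stay of any length at node $k$ acts as $\rho B_k$, where $B_k$ is self-adjoint for $Q_k$ with spectrum in $[0,1]$. Let $\|x_0\|=1$, $x_k=B_kx_{k-1}$ and $\delta_k=x_{k-1}-x_k$. Then $x_k^*(I+H_k)\delta_k\ge0$, and so
\begin{equation}
\label{eq:one}
\|x_k\|^2-\|x_{k-1}\|^2=-2\re x_k^*\delta_k-\|\delta_k\|^2\le\|H_kx_k\|^2-\|\delta_k-H_kx_k\|^2 .
\end{equation}
In particular $\|B_k\|^2\le(1-h^2)^{-1}$, and $\|x_k\|\le2$ for $k\le L$.

Assume that $\|x_L\|\ge1$. Summing (\ref{eq:one}) gives $\sum_k\|\delta_k-H_kx_k\|^2\le4Lh^2$. Hence $\sum_k\|\delta_k\|\le4Lh$, and so $\|x_k-x_0\|\le4Lh$. It follows that $\|H_kx_k\|^2\le\|H_kx_0\|^2+12Lh^3$. Summing (\ref{eq:one}) again and using (\ref{eq:var}), we obtain
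\[
\|x_L\|^2\le1+h^2(S-\varepsilon+13L^2h)\le1+h^2(S-\varepsilon/2).
\]
The last bound is trivial if $\|x_L\|<1$. By (\ref{eq:rho}), any $L$ consecutive stays at main nodes therefore contract the Euclidean norm by a fixed factor.

At an auxiliary node, $(1+h)^{-2}I\preceq Q\preceq(1+h)I$, so a stay there has norm at most $\frac12(1+h)^{3/2}$. Fewer than $L$ main stays followed by an auxiliary stay thus have norm at most $\frac12(1+h)^{3/2}(1-h^2)^{-L/2}<1$. Every infinite walk splits into blocks of these two kinds. Hence $\tau=1$ is safe.
\end{proof}

\section{Optimal Average Dwell Time}
\label{sec:ave}

We return to the ring with nonnegative eigenvalues, and put $\rho_{\max}=\max_k\rho_k$. The cycle mean condition of \cite[Theorem 2]{IK} reads $\tau>W/(-M\ln\rho_{\max})$ on this graph. The exact condition is the following.

\begin{theorem}
\label{th:ave}
Under the assumptions of Theorem~\ref{th:real}, let $\tau\ge1$ be real. Every realization is asymptotically stable on $\mathcal S_{\rm ave}[\tau,N_0]$ for all $N_0$ if and only if
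\begin{equation}
\label{eq:ave}
\tau>1+\frac{\Phi_M(W)-\omega^-(C)}{-M\ln\rho_{\max}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma=\frac1M\big(\Phi_M(W)-\sum_k\ln(\rho_{\max}/\rho_k)\big)$. Then (\ref{eq:ave}) says that $\Gamma+\tau\ln\rho_{\max}<0$. The nodes are visited cyclically and each stay lasts at least one step. So (\ref{eq:growth}) gives, for every $\varepsilon>0$,
\[
\|x(t)\|\le\gamma_\varepsilon\,e^{(\Gamma+\varepsilon)N_\sigma(t)}\rho_{\max}^t\|x(0)\| .
\]
If (\ref{eq:ave}) holds and $\varepsilon$ is small, the right side decays exponentially, because $0\le N_\sigma(t)\le N_0+t/\tau$.

If (\ref{eq:ave}) fails, use the realization in (\ref{eq:extremal}) with $x(0)=x_1$. End the $p$th tour at time $\lceil pM\tau\rceil$. In each tour, spend one step at every node except one with $\rho_k=\rho_{\max}$, and spend the remaining time there. This signal belongs to $\mathcal S_{\rm ave}[\tau,M]$. After $p$ tours the state is $e^{pM\Gamma}\rho_{\max}^{\lceil pM\tau\rceil}x_1$, and the coefficient is at least $\rho_{\max}$.
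\end{proof}

\section{Illustrative Examples}
\label{sec:ex}

The first two examples compare Theorem~\ref{th:real} with the estimates of \cite{IK}. The third shows that a general graph cannot be tested one cycle at a time.

\begin{example}
\label{ex:table}
Let $\Lambda_k=[0,0.999]$ at every node of a ring, and put $z=e^{-W}$. For $M=2,3,4$, equation (\ref{eq:Phi}) gives, respectively,
\[
\cos\theta=\frac{1+z}2,\qquad\frac{z+\sqrt{z^2+8}}4,\qquad\frac{1+z+\sqrt{(1-z)^2+4}}4 .
\]
The resulting dwell times are listed in Table~\ref{tab}.
\end{example}

\begin{table}[ht]
\centering
\caption{Dwell times in Example~\ref{ex:table}: the cycle ratio estimate of \cite{IK} and the optimal value.}
\label{tab}
\begin{tabular}{|c|cc|cc|cc|}
\hline
&\multicolumn{2}{c|}{$e^W=1.1$}&\multicolumn{2}{c|}{$e^W=2$}&\multicolumn{2}{c|}{$e^W=10$}\\
$M$&\cite{IK}&optimal&\cite{IK}&optimal&\cite{IK}&optimal\\
\hline
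2&48&2&347&59&1151&554\\
3&32&2&231&61&768&457\\
4&24&2&174&58&576&382\\
\hline
\end{tabular}
\end{table}

\begin{example}
Eigenvector scaling cannot close this gap. With $\rho=0.999$ and $\kappa=1.1$, let
\[
A_1=\frac\rho2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
A_2=\frac\rho2\begin{pmatrix}1&\kappa\\\kappa^{-1}&1\end{pmatrix}.
\]
An orthogonal $P_1$ and $P_2=\diag(\kappa,1)P_1$ give $\cond(P_2^{-1}P_1)=\kappa$. No scaling gives less. Indeed, $T_k=2A_k/\rho-I$ is always an isometry for $\|\cdot\|_k$, and $T_2T_1=\diag(\kappa,\kappa^{-1})$, so $\kappa\le\|T_2\|_1\le\cond(P_2^{-1}P_1)$. The optimally scaled estimate of \cite{IK} is thus $48$, while Theorem~\ref{th:real} gives $2$. The latter is the true minimum dwell time, since $A_2A_1$ has the eigenvalue $\rho^2(1+\kappa)^2/(4\kappa)>1$.
\end{example}

\begin{example}
Consider the graph $1\leftrightarrow2\leftrightarrow3$ with all weights equal to $w>0$. Let $\rho=e^{-w}$, $\Lambda_1=\Lambda_3=D(0,\rho)$ and $\Lambda_2=[0,\rho]$. For each of the two cycles, Corollary~\ref{co:bi} with the discs $D(0,\rho)$ and $D(\rho/2,\rho/2)$ reduces to $1>(1+e^{-4w})/2$. So $\tau=1$ is safe on each cycle. Now let $G=\diag(e^w,e^{-w})$, and let $X$ exchange the two coordinates. The matrices
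\[
A_1=\rho GXG^{-1},\qquad A_2=\rho I,\qquad A_3=\rho G^{-1}XG
\]
form a realization with $Q_1=G^{-2}$, $Q_2=I$ and $Q_3=G^2$. The product $A_2A_3A_2A_1=\rho^4G^{-4}$ has the eigenvalue $1$, so $\tau=1$ is not safe on the whole graph.
\end{example}

\section{Conclusion}
\label{sec:conc}

We have studied the best dwell time that a weighted switching graph guarantees for non-defective subsystems of arbitrary dimension. When only spectral radii are known, it is given by the maximum cycle ratio. With finer pole regions it can be much smaller. It is then determined by a circle condition on one-sided rings, and it is NP-hard to compute on general digraphs.

Several questions remain open. Our extremal systems have dimension $M$ or $\max(M,6)$, and better bounds may hold in lower dimensions. We have not determined the optimal dwell time of two-sided rings, or of fully connected graphs with a fixed number $M\ge3$ of nodes. Finally, the gap in the reduction of Theorem~\ref{th:hard} is small, so an efficient approximation within some constant factor may still exist for every digraph.

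\begin{thebibliography}{99}

\bibitem{GC} Geromel JC, Colaneri P. Stability and stabilization of discrete time switched systems. Int J Control. 2006;79.

\bibitem{MP} Mejstrik T, Protasov VYu. Stability under dwell time constraints: discretization revisited. arXiv:2402.04795.

\bibitem{KS} Karabacak \"O, \c{S}eng\"or NS. A dwell time approach to the stability of switched linear systems based on the distance between eigenvector sets. Int J Syst Sci. 2009;40.

\bibitem{K} Karabacak \"O. Dwell time and average dwell time methods based on the cycle ratio of the switching graph. Syst Control Lett. 2013;62.

\bibitem{IK} \.Ilhan F, Karabacak \"O. Graph-based dwell time computation methods for discrete-time switched linear systems. arXiv:1412.6161.

\bibitem{A} Agarwal N. A simple loop dwell time approach for stability of switched systems. arXiv:1704.02607.

\bibitem{TA} Tripathi S, Agarwal N. Stability of bimodal planar linear switched systems. arXiv:2109.04201.

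\bibitem{D} Davis C. The shell of a Hilbert-space operator. Acta Sci Math (Szeged). 1968;29.

\bibitem{LPS} Li CK, Poon YT, Sze NS. Eigenvalues of the sum of matrices from unitary similarity orbits. SIAM J Matrix Anal Appl. 2008;30.

\bibitem{ZYRQ} Zhang D, Yang X, Ringh A, Qiu L. The phantom of Davis--Wielandt shell: a unified perspective for graphical stability analysis of MIMO LTI systems. arXiv:2507.19918.

\bibitem{YCQ} Yang X, Chen W, Qiu L. The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks. arXiv:2608.12591.

\bibitem{KK} Kim S, Kojima M. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Comput Optim Appl. 2003;26.

\bibitem{FNT} Fritz T, Netzer T, Thom A. Spectrahedral containment and operator systems with finite-dimensional realization. SIAM J Appl Algebra Geom. 2017;1.

\bibitem{HH} Haagerup U, de la Harpe P. The numerical radius of a nilpotent operator on a Hilbert space. Proc Amer Math Soc. 1992;115.

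\bibitem{TB} Tsitsiklis JN, Blondel VD. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. Math Control Signals Syst. 1997;10.

\bibitem{Karp} Karp RM. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum; 1972.

\end{thebibliography}
\end{document}
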